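# Worst-Case Cost of Not Splitting under Proportional Fairness: Between 2/5 and 5/9 per Link

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the utility lost when each of N users in a network of L links is confined to one path. For logarithmic utilities and N ≥ L, the best previous bound known to us is L log 2 ≈ 0.693L. We lower it to 5L/9 for all topologies, capacities and path sets, and we construct networks that lose more than 2L/5. The upper bound comes from a polynomial-time randomized rounding that does not use the utilities. It extends to all utilities of bounded slope on a logarithmic rate scale. We also show that if every link is given headroom for m times the largest user rate it carries, where m ≥ 1, the logarithmic loss falls to O(L/m), and that this order is optimal.**

## I. Introduction

A user that spreads its traffic over several paths can exploit capacity that no single path reaches. Splitting also requires more forwarding state and more complex transport protocols. It is therefore useful to know how much utility a network gives up without it.

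Wang, Tan, Xu and Tang [1] called this loss the "cost of not splitting". Their main bound is $\min(L,N)\max_i\rho^i$, where $\rho^i$ is the most that user $i$ can lose by keeping only its largest path flow. Under proportional fairness, that is, with logarithmic utilities, $\rho^i=\log K^i$ for a user with $K^i$ paths. Bi and Tang [2, Sec. 5.1], working with the duality gap, removed the dependence on $K^i$ and obtained
$$\min(N,L)\,\log\Big(1+\frac{L}{\min(N,L)}\Big).$$
This equals $L\log2$ for $N\ge L$, and it is the strongest earlier bound we know.

Both bounds amount to taking a multipath optimum with few paths and discarding all but one path of each user. The capacity released in this way is never reused. We ask how much of it can always be recovered, and we prove the following.

- For logarithmic utilities, the gap is less than $5L/9$ in every network (Theorem 2 and Corollary 1). This improves on [2] whenever $N\ge0.52L$.
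- The gap can exceed $2L/5$ (Theorem 3). Identical parallel links, the natural first example, lose $N\log(L/N)\le L/e\approx0.368L$ when $N\le L$.
- With headroom for $m\ge1$ additional users on each link, the worst-case logarithmic loss per link is $\Theta(1/m)$ (Theorems 4 and 5). Without headroom, this gives the gap bound $O(\sqrt{LN\gamma})$ when no user's optimal rate exceeds a fraction $\gamma$ of the capacity of a link it uses.

Some information about the utilities is necessary. In terms of $\max_i\rho^i$ alone, the factor $L$ of [1] can be replaced by $L-1$ and by nothing smaller (Theorem 1).

The earlier bounds belong to the Shapley–Folkman theory of duality gaps [3], [4]. A related count of splitting users appears in [5], and throughput under path cardinality constraints is studied in [6]. Our algorithm follows the pattern of randomized rounding [7] followed by a repair step [8]. Dey and Xu [9] combine a Shapley–Folkman decomposition with a second-moment estimate to bound a Euclidean error. Here we keep the capacity constraints exactly, and the main new step is a bound on the repair cost of a link that holds however unequal its flows are. The headroom results apply partial coloring and the classical Hadamard example from discrepancy theory [10], [11]. See [12] for an earlier use of partial coloring in routing.

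Section II fixes the model, and Section III treats arbitrary utilities. Section IV proves the main upper bound, and Section V the lower bound. Section VI studies headroom, and Section VII concludes.

## II. Model and Notations

We use the model of [1]. The $L$ links have capacities $c_l>0$. The paths of user $i$ are the columns of a 0–1 matrix $R^i$, each containing at least one link, and $R=[R^1\ \cdots\ R^N]$. An *allocation* is a vector $x=(x^1,\dots,x^N)\ge0$ of path rates with $\|x^i\|_1>0$ for all $i$. It is *feasible* if $Rx\le c$. It is *single-path* if $\|x^i\|_0=1$ for all $i$, where $\|\cdot\|_0$ counts nonzero entries.

Each utility $U^i$ is concave and strictly increasing on $(0,\infty)$. Let $opt_M$ and $opt_S$ be the suprema of $\sum_iU^i(\|x^i\|_1)$ over feasible allocations and over feasible single-path allocations, respectively. The *performance gap* is $opt_M-opt_S$. The parameter used in [1] is
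$$\rho^i=\sup\{U^i(\|x^i\|_1)-U^i(\|x^i\|_\infty)\;:\;x^i\ge0,\ x^i\ne0,\ R^ix^i\le c\}.$$
Logarithms are natural, $z^+=\max(z,0)$, and $\log^+z=\log\max(z,1)$.

**Definition 1.** *An allocation $y$ is a **reduction** of $x$ if $\|y^i\|_1\le\|x^i\|_1$ for all $i$. Its **loss** is*
$$D(x,y)=\sum_i\log\frac{\|x^i\|_1}{\|y^i\|_1}.$$

Let $M^i$ be the largest rate that user $i$ can obtain when alone in the network, and set
$$\lambda=\max_i\ \sup_{0<s<t\le M^i}\frac{U^i(t)-U^i(s)}{\log(t/s)}.$$
If $x$ is feasible and $y$ is a reduction of $x$, then
$$\sum_iU^i(\|x^i\|_1)-\sum_iU^i(\|y^i\|_1)\le\lambda D(x,y).\tag{1}$$
For $U^i(t)=\alpha^i\log t$ we have $\lambda=\max_i\alpha^i$. For $\log(1+t)$ we have $\lambda\le1$, and for $t^p$ with $0<p\le1$ we have $\lambda=p\max_i(M^i)^p$. Statements involving $\lambda$ assume that it is finite.

## III. Performance Gap for Arbitrary Utilities

### A. Allocations with few paths

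We begin with the path count of [1, Theorem 4], lowered by one. The saving comes from passing to a boundary point, as in [2, Corollary 4].

**Lemma 1.** *For every allocation $x$ there is an allocation $\hat x$, using only paths used by $x$, such that $\|\hat x^i\|_1=\|x^i\|_1$ for all $i$, $R\hat x\le Rx$, and*
$$\sum_i(\|\hat x^i\|_0-1)\le L-1.\tag{2}$$

*Proof:* Restrict attention to the paths used by $x$. Minimize $\theta$ over $(\hat x,\theta)\ge0$, subject to $\mathbf 1^T\hat x^i=\mathbf 1^Tx^i$ for all $i$ and $R\hat x\le\theta Rx$. With slack variables, this linear program has $N+L$ equations. An optimal basic solution therefore has at most $N+L$ positive variables. One of them is $\theta$, because every path contains a link. Finally, $\theta\le1$ because $(x,1)$ is feasible. ■

### B. The exact factor

**Theorem 1.** *For $L\ge2$, the performance gap is at most $\min(N,L-1)\max_i\rho^i$. When $N=L-1$, no smaller factor is valid for all networks and all strictly increasing concave utilities.*

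*Proof:* Apply Lemma 1 to a feasible allocation. At most $\min(N,L-1)$ users split their traffic, and each loses at most $\rho^i$ by keeping only its largest path flow.

For sharpness, take parallel links $0,1,\dots,N$, and fix $d\ge2$ and $\epsilon>0$. Link $0$ has capacity $(d-1)N$ and the others have capacity 1. User $i$ may use link $0$ or link $i$, and has utility $\min(t,d)+\epsilon t$. Then $\rho^i\le1+\epsilon$ and $opt_M\ge(1+\epsilon)dN$.

Suppose a single-path allocation puts $k$ users on link 0, and let $u=\min(dk,(d-1)N)$. Since $k\ge u/d$, its utility is at most
$$u+N-k+\epsilon dN\le(1-1/d)(d-1)N+N+\epsilon dN.$$
The gap is thus at least $(1-1/d)N$. Let $d\to\infty$ and $\epsilon\to0$. ■

## IV. Improved Bound of the Performance Gap

### A. Rounding with reuse of capacity

**Theorem 2.** *Let*
$$\beta=\frac12\log\frac43-\frac18+\frac1{16}\Big(1+\sqrt2+\log\frac{2+\sqrt2}{3}\Big)<0.178.$$
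*In a network with $L$ links, every allocation $x$ has a single-path reduction $y$ with $Ry\le Rx$ and*
$$D(x,y)\le(L-1)\log\frac32+\frac56\beta L<0.554L.\tag{3}$$

Together with (1), this gives our main bound.

**Corollary 1.** *The performance gap is less than $\frac59\lambda L$. In particular, if $U^i(t)=\alpha^i\log t$ with $\alpha^i>0$, then*
$$opt_M-opt_S<\frac59\,L\max_i\alpha^i.$$

Algorithm 1 constructs $y$. A user with two comparable path flows chooses one of them at random and asks for more than its previous rate on that path. Each link then cuts its largest requests until they fit.

**Algorithm 1** Rounding with reuse of capacity

1. Compute $\hat x$ by Lemma 1. Number each user's paths so that $\hat x^i_1\ge\hat x^i_2\ge\cdots$, with $\hat x^i_2=0$ if there is only one path.
2. Let $y^A$ give each user the rate $\hat x^i_1$ on its first path.
3. Call user $i$ *balanced* if $\hat x^i_1<2\hat x^i_2$, and call its first two paths *candidates*. A candidate $k$ with flow $\hat x_k$ has *request* $b_k=\sqrt2\,\hat x_k$. Each balanced user selects one of its candidates by an independent fair coin.
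4. Let $P_l$ be the set of candidates through link $l$. Define
$$g_l=\sum_{k\in P_l}\hat x_k,\qquad Y_l(t)=\sum_{k\in P_l\text{ selected}}\min(b_k,t),$$
and let $t_l=\sup\{t>0:Y_l(t)\le g_l\}\in(0,\infty]$.
5. Let $y^B$ give each selected candidate $k$ the rate $\min(b_k,\min_{l:\,k\in P_l}t_l)$. Users that are not balanced are treated as in $y^A$.
6. Return whichever of $y^A$ and $y^B$ has the smaller loss.

### B. Cost of one link

The cost of the cuts made by link $l$ is
$$Z_l=\sum_{k\in P_l\text{ selected}}\log^+(b_k/t_l).$$

**Lemma 2.** *For every link $l$, we have $\mathbb EZ_l\le\beta$, whatever the number and sizes of the candidates crossing it.*

*Proof:* If $P_l$ is empty, then $Z_l=0$. Otherwise, scale all rates so that $g_l=1$, which leaves $Z_l$ unchanged. Write $Y=Y_l$ and $\kappa=1/\sqrt2$.

We first claim that
$$Z_l=\int_0^\infty(Y(t)-1)^+\,\frac{dt}{t^2}.\tag{4}$$
If $t_l=\infty$, both sides vanish. Otherwise $Y(t_l)=1$, and the integrand vanishes for $t\le t_l$. For $t>t_l$, the quantity $Y(t)-1$ is the sum of $\min(b_k,t)-t_l$ over the selected $k\in P_l$ with $b_k>t_l$. Each such term contributes
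$$\int_{t_l}^\infty\frac{\min(b_k,t)-t_l}{t^2}\,dt=\log\frac{b_k}{t_l},$$
which proves (4).

Next we bound the integrand. Let
$$\mu(t)=\mathbb EY(t)=\frac12\sum_{k\in P_l}\min(b_k,t),\qquad S(t)=Y(t)-\mu(t).$$
The function $\mu$ is concave and piecewise linear, and it rises from $\mu(0)=0$ to its maximum $\kappa$. Since $Y(t)\le2\mu(t)$, we have $S(t)\le\mu(t)$.

A balanced user contributes one of two values $a_1,a_2$ to $Y(t)$ with equal probability. Here $a_j=\min(b_j,t)$ if its $j$th candidate crosses $l$, and $a_j=0$ otherwise. Its centered contribution is $\pm(a_1-a_2)/2$, with variance at most $(a_1^2+a_2^2)/4$. By independence, $S(t)$ is symmetric, and therefore
$$\mathbb E\big[(S(t)^+)^2\big]=\frac12\mathbb E\big[S(t)^2\big]\le\frac18\sum_{k\in P_l}\min(b_k,t)^2=\frac12\int_0^ts\,\mu'(s)\,ds.\tag{5}$$

For $0<v<1$, define
$$F(v)=\max_{0<z\le v}\frac{(z+v-1)^+}{z^2}=
\begin{cases}
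0,&v\le1/2,\\
(2v-1)/v^2,&1/2\le v\le2/3,\\
1/(4(1-v)),&2/3\le v<1.
\end{cases}$$
The maximum is attained at $z=\min(v,2(1-v))$. The first expression shows that $F$ is nondecreasing and that
$$(Y(t)-1)^+\le F(\mu(t))\,(S(t)^+)^2.$$
Combine this with (4) and (5), exchange the nonnegative integrals, and substitute $t=us$:
$$\mathbb EZ_l\le\frac12\int_0^\infty\frac{F(\mu(t))}{t^2}\int_0^ts\,\mu'(s)\,ds\,dt
=\frac12\int_0^\infty\mu'(s)\int_1^\infty F(\mu(us))\,\frac{du}{u^2}\,ds.$$

Concavity gives $\mu(us)\le\min(u\mu(s),\kappa)$ for $u\ge1$. After this estimate, the substitution $v=\mu(s)$ removes all dependence on the requests. Setting $r=uv$, we obtain
$$\begin{aligned}
\mathbb EZ_l&\le\frac12\int_0^\kappa v\int_v^\infty F(\min(r,\kappa))\,\frac{dr}{r^2}\,dv\\
&=\frac14\int_0^\infty F(\min(r,\kappa))\,\frac{\min(r,\kappa)^2}{r^2}\,dr
=\frac14\Big(\int_0^\kappa F(r)\,dr+\kappa F(\kappa)\Big).
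\end{aligned}$$
Finally,
$$\int_0^\kappa F(r)\,dr=2\log\frac43-\frac12+\frac14\log\frac{2+\sqrt2}{3},\qquad\kappa F(\kappa)=\frac{1+\sqrt2}{4},$$
so the bound equals $\beta$. ■

**Remark 1.** A link crossed by exactly one candidate has $\mathbb EZ_l=\frac14\log2>0.173$. Lemma 2 is therefore within 3% of the best possible bound.

### C. Proof of the upper bound

The allocation $y^A$ does well when users split unevenly, and $y^B$ does well when they split evenly. The next inequality, proved in the Appendix, averages the two cases.

**Lemma 3.** *Let $q_1\ge\dots\ge q_k>0$ sum to 1, and put $q_2=0$ if $k=1$. Then*
$$-\frac16\log q_1-\frac56\log\max\big(q_1,\sqrt{2q_1q_2}\big)\le(k-1)\log\frac32.$$

*Proof:* (Theorem 2) Put $q^i_k=\hat x^i_k/\|x^i\|_1$. The allocation $y^A$ is a single-path reduction of $x$ with $Ry^A\le Rx$, and
$$D(x,y^A)=-\sum_i\log q^i_1.\tag{6}$$

Now consider $y^B$. A balanced user has $q^i_1<2q^i_2$ and $q^i_1+q^i_2\le1$, so $q^i_1<2/3$. Its requests are thus below $\|x^i\|_1$, and $y^B$ is a single-path reduction of $x$. On link $l$, the balanced users send at most $g_l$ in total, which is at most their load under $\hat x$. No other user increases any flow. Hence $Ry^B\le R\hat x\le Rx$ for every outcome of the coins.

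If user $i$ selects candidate $k$, its loss is
$$\log\frac{\|x^i\|_1}{b_k}+\max_{l:\,k\in P_l}\log^+\frac{b_k}{t_l}.$$
The first term has expectation $-\log\sqrt{2q^i_1q^i_2}$. The second terms, summed over users, are at most $\sum_lZ_l$. A user is balanced exactly when $\sqrt{2q^i_1q^i_2}>q^i_1$, so Lemma 2 gives
$$\mathbb ED(x,y^B)\le-\sum_i\log\max\Big(q^i_1,\sqrt{2q^i_1q^i_2}\Big)+\beta L.\tag{7}$$

The returned allocation $y$ satisfies $D(x,y)\le\frac16D(x,y^A)+\frac56D(x,y^B)$. By (6), (7), Lemma 3 and (2),
$$\mathbb ED(x,y)\le\sum_i(\|\hat x^i\|_0-1)\log\frac32+\frac56\beta L\le(L-1)\log\frac32+\frac56\beta L.$$
Some outcome therefore satisfies (3). The numerical bound follows from $\log\frac32<0.4055$ and $\frac56\beta<0.1484$. ■

**Remark 2.** Algorithm 1 solves one linear program and sorts the requests on each link. Its loss is nonnegative with mean below $0.554L$. By Markov's inequality, a constant expected number of repetitions produces a loss below $5L/9$.

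## V. Lower Bound of the Performance Gap

**Theorem 3.** *With $U^i=\log$ for all users, there is a routing matrix with 16 unit-capacity links and 15 users whose performance gap exceeds $6.401$. There are also directed acyclic networks, with prescribed path sets and arbitrarily large $L$, whose gap exceeds $2L/5$.*

*Proof:* Place $2^H$ unit-capacity links at the leaves of a complete binary tree of height $H$, and one user at each internal node. The user has two paths. One consists of all links below its left child, and the other of all links below its right child.

Let $s_H$ be the single-path optimum, so that $s_1=0$. Multiplying all capacities by $t$ adds $(2^H-1)\log t$ to this optimum. If the root user sends at rate $z$, the two subtrees become independent instances with capacities $1-z$ and $1$. For $H\ge2$ and $a=2^{H-1}$, it follows that
$$s_H=2s_{H-1}+\max_{0<z<1}\big[\log z+(a-1)\log(1-z)\big]=2s_{H-1}+(a-1)\log(a-1)-a\log a.$$
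Hence $s_2=-2\log2$, $s_3=3\log3-12\log2$, and $s_4=6\log3+7\log7-48\log2$.

For $H=4$, let each user at height $h\in\{1,2,3,4\}$ send $\frac{16}{15}2^{-h}$ on both of its paths. Every link has load 1, and the total utility is $15\log\frac{16}{15}-11\log2$. The gap is therefore at least
$$97\log2-21\log3-15\log5-7\log7>6.401.$$

To realize $J$ independent copies in a graph, take nodes $s$, $t$ and $a_j,b_j$ for $1\le j\le16$. Join $a_j$ to $b_j$ by $J$ parallel unit links, one for each copy. Add the 47 connecting links $s\to a_j$, $b_j\to t$ and $b_j\to a_{j+1}$, each of capacity $16J$.

Every path of the tree instance is an interval of consecutive leaves, so it extends to an $s$–$t$ path. The connecting links impose no constraint, since the total rate is at most $16J$. Thus $L=16J+47$ and the gap exceeds $6.401J$, which is more than $2L/5$ for large $J$. ■

## VI. Performance Gap with Capacity Headroom

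Theorem 3 rules out a bound that is sublinear in $L$ for all networks. We now determine how the loss decreases when links have spare capacity. Given an allocation $x$, let $w_l$ be the largest total rate $\|x^i\|_1$ among the users with positive flow on link $l$. Put $w_l=0$ if there are none.

### A. Upper bound

**Theorem 4.** *For every allocation $x$ and every $m>0$, there is a single-path reduction $y$ with*
$$Ry\le Rx+mw\qquad\text{and}\qquad D(x,y)\le CL/m,$$
*where $C=72^2$.*

We have not optimized $C$. The proof uses the partial coloring lemma of Lovett and Meka [11, Theorem 4]. The form below follows by starting at the origin and letting their accuracy parameter tend to zero.

**Lemma 4** ([11])**.** *Let $v_1,\dots,v_L\in\mathbb R^n$ and $\theta\ge0$ satisfy $Le^{-\theta^2/16}\le n/16$. Then there is $z\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that $|\langle v_l,z\rangle|\le\theta\|v_l\|_2$ for all $l$.*

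*Proof:* (Theorem 4) Start from the allocation $\hat x$ of Lemma 1 and proceed in rounds $j=0,1,\dots$. No round introduces a path or increases a user's total rate. Round $j$ may use headroom $m_j=\frac m{16}(\frac{15}{16})^j$, so that $\sum_jm_j=m$. Let $N+r_j$ be the number of paths in use before round $j$. Then $r_0<L$, and we stop when $r_j=0$.

Call a user *split* if it uses at least two paths at the start of the round. There are at most $r_j$ split users. Let $f_l$ be their load on link $l$. Pair the paths of each split user, leaving at most one unpaired. The number $n$ of pairs satisfies $r_j/2\le n\le r_j$.

Let $a_p$ be the smaller flow in pair $p$. Given $z\in[-1,1]^n$, move $z_pa_p$ units from the larger flow of the pair to the smaller one. Flows stay nonnegative, total rates are preserved, and $z_p=-1$ removes a path.

The load of link $l$ changes by $\langle v_l,z\rangle$, where entry $p$ of $v_l$ is $\pm a_p$ if exactly one path of the pair crosses $l$, and 0 otherwise. The flow on that path lies between $a_p$ and $w_l$. Hence $\|v_l\|_2^2\le w_lf_l$.

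Apply Lemma 4 with $\theta^2=16\log(16L/n)$. Replacing $z$ by $-z$ if necessary, at least $n/4$ coordinates equal $-1$, so $r_{j+1}\le\frac78r_j$. With $\eta=\theta^2/(4m_j)$, the load of link $l$ grows by at most
$$\theta\sqrt{w_lf_l}\le m_jw_l+\eta f_l.$$
Now divide all flows of the split users by $1+\eta$. Their load becomes at most $f_l+m_jw_l$, and the loss increases by at most
$$r_j\eta\le\frac{4r_j}{m_j}\log\frac{32L}{r_j}.$$

The function $r\log(32L/r)$ increases on $(0,L]$, and $r_j\le(7/8)^jL$. The process therefore terminates, with total loss at most
$$\frac{64L}m\sum_{j\ge0}\Big(\frac{14}{15}\Big)^j\Big(\log32+j\log\frac87\Big)=\frac{64L}m\Big(15\log32+210\log\frac87\Big)<\frac{CL}m.\qquad■$$

**Corollary 2.** *Let $x$ be an optimal multipath allocation, and let $\gamma=\max_lw_l/c_l$. With no added capacity,*
$$opt_M-opt_S\le144\,\lambda\sqrt{LN\gamma}.$$

*Proof:* Divide the allocation of Theorem 4 by $1+m\gamma$. The result is feasible and has loss at most $CL/m+Nm\gamma$. Take $m=\sqrt{CL/(N\gamma)}$ and apply (1). ■

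For example, suppose that all capacities equal 1, every path has at least $h$ links, and the optimal user rates are within a factor $a$ of one another. Then $h\sum_i\|x^i\|_1\le L$, so $N\gamma\le aL/h$. The gap is thus $O(\lambda L\sqrt{a/h})$.

### B. Tightness

**Theorem 5.** *Let all utilities be $\log$. For each $m\ge1$, there are routing matrices with arbitrarily large $L$, capacities $c$ and an optimal multipath allocation $x$, such that every single-path allocation $y$ with $Ry\le c+mw$ has utility at most $opt_M-L/(29m)$. There are also instances with arbitrarily small $N\gamma/L$ whose performance gap is at least $\frac{\log2}{2}\sqrt{LN\gamma}$.*

*Proof:* Let $h$ be a power of two, and let $A$ be an $h\times h$ Hadamard matrix, so that $A_{ji}=\pm1$ and $A^TA=hI$. Take $2h$ links $(j,\pm1)$, each of capacity $h/2$, and $h$ users. For each $\sigma\in\{-1,1\}$, user $i$ has the path $\{(j,\sigma A_{ji}):1\le j\le h\}$.

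Sending $1/2$ on every path is feasible. It is also optimal, because the links $(1,\pm1)$ limit the total rate to $h$. Thus $opt_M=0$ and $w_l=1$ for all $l$.

Suppose user $i$ sends $y_i$ on its path $\sigma_i$. Put $z_i=\sigma_iy_i$ and $T=\sum_iy_i$. The links $(j,\pm1)$ have loads $(T\pm(Az)_j)/2$, and
$$\|Az\|_\infty\ge\|z\|_2\ge T/\sqrt h.$$
With headroom $m\ge0$, this forces $T(1+h^{-1/2})\le h+2m$. By concavity,
$$-\sum_i\log y_i\ge h\log\frac{1+h^{-1/2}}{1+2m/h}.\tag{8}$$

For $m\ge1$, choose $h$ with $16m^2\le h<32m^2$, and put $u=h^{-1/2}\le1/4$. Then $2m/h\le u/2$, so the right side of (8) is at least
$$h\,\frac{u/2}{1+u}\ge0.4\sqrt h>\frac{2h}{29m}.$$
Disjoint copies prove the first assertion.

For $m=0$, inequality (8) shows that $J$ copies have gap at least $J\sqrt h\log2$. They satisfy $LN\gamma=4hJ^2$ and $N\gamma/L=1/h$, which proves the second assertion. ■

## VII. Conclusion

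Reusing the capacity of discarded paths lowers the bound on the cost of not splitting under proportional fairness from $L\log2$ to $5L/9$. A binary tree of users shows that no bound below $2L/5$ holds for all networks. With headroom $m\ge1$, the worst-case loss per link has order exactly $1/m$. The optimal constant without headroom remains open. Our analysis charges a user for every link that cuts its request, although only the deepest cut matters, and this may leave room for improvement.

## References

[1] M. Wang, C. W. Tan, W. Xu, and A. Tang, "Cost of not splitting in routing: Characterization and estimation," *IEEE/ACM Trans. Netw.*, vol. 19, no. 6, 2011.

[2] Y. Bi and A. Tang, "Refined Shapley-Folkman lemma and its application in duality gap estimation," arXiv:1610.05416. Journal version in *SIAM J. Optim.*, 2020.

[3] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, pp. 225–245, 1976.

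[4] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

[5] H. Chen and J. S. Baras, "Combined single-path routing and flow control in many-user region: A case for Nash efficiency," 2007.

[6] Y. Bi, C. W. Tan, and A. Tang, "Network utility maximization with path cardinality constraints," in *Proc. IEEE INFOCOM*, 2016.

[7] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, pp. 365–374, 1987.

[8] A. Srinivasan, "New approaches to covering and packing problems," in *Proc. ACM-SIAM SODA*, 2001.

[9] S. S. Dey and J. Xu, "Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective," arXiv:2601.19003, 2026.

[10] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, no. 2, pp. 679–706, 1985.

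[11] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," arXiv:1203.5747. Journal version in *SIAM J. Comput.*, 2015.

[12] N. Bansal and V. Nagarajan, "Approximation-friendly discrepancy rounding," arXiv:1512.02254, 2015.

## Appendix

### A. Proof of Lemma 3

*Proof:* For $k=1$, both sides are zero. Let $k\ge2$ and write $q=q_1\ge1/k$. Bernoulli's inequality gives
$$\log\frac{k+1}2\le(k-1)\log\frac32.\tag{9}$$
The left side of the lemma is at most $-\log q$, so (9) settles the case $q\ge2/(k+1)$.

Now let $1/k\le q\le2/(k+1)$. Since $q_2\ge(1-q)/(k-1)$, the left side is at most
$$\phi(q)=-\frac16\log q-\frac5{12}\log\frac{2q(1-q)}{k-1}.$$
The function $\phi$ is convex, so it suffices to check the endpoints. At the right endpoint, $\phi=\log\frac{k+1}2$ and (9) applies.

At the left endpoint, $\phi=\log k-\frac5{12}\log2$. For $k=2$ this is $\frac7{12}\log2$, which is less than $\log\frac32$ because $2^{19}<3^{12}$. Passing from $k$ to $k+1$ adds $\log\frac{k+1}k\le\log\frac32$, and induction completes the proof. ■
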